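\documentclass[12pt,draftcls,onecolumn]{IEEEtran}

\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\fopt}{f^{(\mathrm{opt})}}
\newcommand{\ls}{\lambda^\ast}
\newcommand{\pp}{\mathrm{p}}
\newcommand{\sm}{\mathrm{s}}

\title{A Short Proof of Fast Convergence for Time-Average Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the dual subgradient algorithm for optimizing a time
average of decisions drawn from a non-convex set. Supittayapornpong, Huang,
and Neely showed that discarding a transient phase reduces its convergence
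time from $O(1/\epsilon^2)$ to $O(1/\epsilon)$ for a locally-polyhedral dual
function and to $O(1/\epsilon^{1.5})$ for a locally-smooth one. We obtain both
results from one short argument. All that it needs to know about the concave
dual function is how far it has dropped on a single sphere around a maximizer.
That drop yields one scalar recursion, which bounds the transient time and
confines the iterates afterwards. Each convergence time then follows by
choosing the radius of the sphere.
\end{abstract}

\section{INTRODUCTION}

A scheduler in a communication network often has only a few actions available
in each slot, yet is judged by long-run averages such as throughput. Given a
compact, possibly non-convex set $\X\subset\R^I$ and convex functions
$f,g_1,\dots,g_J$, \emph{time-average optimization} asks for decisions whose
limiting average $\bar x=\lim_{T\to\infty}\frac1T\sum_{t=0}^{T-1}x(t)$ solves
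\begin{align}
\label{eq:problem}
\text{Minimize}\quad & f(\bar x)\\
\text{Subject to}\quad & g_j(\bar x)\le 0 && j\in\{1,\dots,J\}\notag\\
& x(t)\in\X && t\in\{0,1,2,\dots\}.\notag
\end{align}

The drift-plus-penalty algorithm \cite{Neely:book} treats this problem by dual
subgradient steps of size $1/V$. With $V=1/\epsilon$, averages taken from time
zero are $O(\epsilon)$-optimal after $O(1/\epsilon^2)$ slots
\cite{NO,Neely:simple,SHN}. The main result of Supittayapornpong, Huang, and
Neely \cite[Theorems 2 and 3, with Lemmas 4 and 7]{SHN} is that delayed
averages need only $O(1/\epsilon)$ or $O(1/\epsilon^{1.5})$ slots, delay
included, under the locally-polyhedral or locally-smooth assumption of Huang
and Neely \cite{HN}. Their proof has a drift lemma, a transient-time lemma, and
an invariance lemma for each assumption. In the smooth case the transient has
two stages, since a separate best-iterate argument must first bring the dual
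variable into the region where the assumption applies. The stochastic analysis
in \cite{SN} also treats the two cases separately.

A second line of work studies the subgradient iterates alone. Johnstone and
Moulin \cite[Theorem 1]{JM} use a recursion containing a maximum, as we do, to
contract the squared distance to the optimum under global H\"olderian growth.
This gives a transient of $O(V\log V)$ for linear or quadratic growth, which
loses a logarithm in the polyhedral case. Dwork et al.\
\cite[Corollary 3 and Theorem 5]{Dwork} prove entrance and confinement with no
growth condition, but their entrance bound is of order $V^2$ at the accuracy
needed here.

Our proof uses the familiar fact that a concave function falls at least
linearly beyond any sphere around its maximizer. This fact appears in
\cite{SHN} to make the polyhedral assumption global, and in
\cite[Lemma 9]{YN} to localize near-optimal multipliers. Yang and Lin
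\cite[Lemma 4]{YL} use a level-set version of it to express the complexity of a
restarted method through a single radius. We apply it on a sphere that shrinks
with the step size. Outside that sphere a smooth dual function can be handled
exactly like a polyhedral one, and inside it no growth estimate is needed.

This brings three simplifications.
\begin{enumerate}
\item One lemma replaces Lemmas 2--8 of \cite{SHN}, and one theorem covers
both assumptions.
\item The transient has a single stage. The best-iterate argument disappears,
along with the hypothesis and the lower bound on $V$ that it required.
\item The same theorem gives the $O(1/\epsilon^2)$ time under a Slater
condition, and the rates for other growth exponents.
\end{enumerate}

No result from the literature is assumed. We recover the bounds of \cite{SHN}
with the same constants, after correcting one misprint. Theorem 3 there
displays a coefficient $2\norm{\ls}$ where its proof \cite[Eq.~(45)]{SHN} gives
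$4\norm{\ls}$, and we show that the displayed version can fail.

Section~\ref{sec:model} sets up the algorithm, and Section~\ref{sec:general}
derives the standard bound on averages. Section~\ref{sec:main} proves the main
result. Section~\ref{sec:example}, which the proof does not use, gives the
example concerning the misprint.

\section{TIME-AVERAGE OPTIMIZATION}
\label{sec:model}

\subsection{The model}

The setting is that of \cite{SHN}. Let $\overline\X$ be the convex hull of
$\X$, and let $\Y\supseteq\overline\X$ be a compact convex set on which $f$ and
every $g_j$ are convex and $M$-Lipschitz in the Euclidean norm. Write
$g=(g_1,\dots,g_J)$. Problem \eqref{eq:problem} is assumed feasible. Its
attainable limiting averages are the points of $\overline\X$, so its optimal
value is
\[
\fopt=\min\{f(x): x\in\overline\X,\ g(x)\le0\}.
\]
A point $x\in\overline\X$ is \emph{$O(\epsilon)$-optimal} if $f(x)-\fopt$ and
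all $g_j(x)$ are at most $O(\epsilon)$. Implied constants may depend on the
problem and on the initial dual variable, but not on $V$. Fix $C>0$ with
$\norm{g(y)}^2\le C$ and $\norm{x-y}^2\le C$ for all $x\in\overline\X$ and
$y\in\Y$.

\subsection{The dual subgradient algorithm}

For $\lambda=(w,z)$ in $\Pi=\R_+^J\times\R^I$, define
\[
\Lambda(x,y,\lambda)=f(y)+w^\top g(y)+z^\top(x-y),\qquad
d(\lambda)=\min_{x\in\overline\X,\,y\in\Y}\Lambda(x,y,\lambda).
\]
The dual function $d$ is concave, being a minimum of affine functions. Taking
$x=y$ optimal shows that $d\le\fopt$ on $\Pi$. Since $\Lambda$ is affine in
$x$, the minimum is attained with $x\in\X$.

Fix $V>0$ and $\lambda(0)\in\Pi$. In slot $t$ the algorithm picks any minimizer
$(x(t),y(t))\in\X\times\Y$ of $\Lambda(\cdot,\cdot,\lambda(t))$ and sets
\begin{equation}
\label{eq:update}
w(t+1)=\Bigl[w(t)+\frac{g(y(t))}{V}\Bigr]_+,\qquad
z(t+1)=z(t)+\frac{x(t)-y(t)}{V}.
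\end{equation}
Thus $\lambda(t+1)$ is the projection of $\lambda(t)+h(t)/V$ onto $\Pi$, where
$h(t)=(g(y(t)),\,x(t)-y(t))$ satisfies $\norm{h(t)}^2\le2C$. The projection
does not increase the distance to any $\mu\in\Pi$. Expanding the square
therefore gives the usual subgradient inequality
\begin{align}
\norm{\lambda(t+1)-\mu}^2-\norm{\lambda(t)-\mu}^2
&\le\frac{2C}{V^2}+\frac2V(\lambda(t)-\mu)^\top h(t)\notag\\
&=\frac2V\Bigl[\frac CV+d(\lambda(t))-\Lambda(x(t),y(t),\mu)\Bigr].
\label{eq:basic}
\end{align}
We use it once with $\mu=0$ and once with $\mu$ a maximizer of $d$.

\section{GENERAL CONVERGENCE RESULT}
\label{sec:general}

For integers $s\ge0$ and $T\ge1$, let
$\bar x_s(T)=\frac1T\sum_{t=s}^{s+T-1}x(t)$, and define $\bar y_s(T)$ likewise.
The error of this average is controlled by the dual variables at times $s$ and
$s+T$. The bound and its telescoping proof are those of \cite[Theorem 1]{SHN};
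see also \cite{NO,Neely:simple}.

\begin{theorem}
\label{thm:general}
Write $(\Delta w,\Delta z)=\lambda(s+T)-\lambda(s)$. Then
\begin{align*}
f(\bar x_s(T))-\fopt&\le\frac CV
+\frac{V}{2T}\bigl[\norm{\lambda(s)}^2-\norm{\lambda(s+T)}^2\bigr]
+\frac{VM}{T}\norm{\Delta z},\\
g_j(\bar x_s(T))&\le\frac VT\Delta w_j+\frac{VM}{T}\norm{\Delta z},
\qquad j\in\{1,\dots,J\}.
\end{align*}
\end{theorem}

\begin{IEEEproof}
By \eqref{eq:update}, $\bar x_s(T)-\bar y_s(T)=V\Delta z/T$. For each
$\phi\in\{f,g_1,\dots,g_J\}$, the Lipschitz property and Jensen's inequality
then give
\[
\phi(\bar x_s(T))\le\frac1T\sum_{t=s}^{s+T-1}\phi(y(t))
+\frac{VM}{T}\norm{\Delta z}.
\]
The sums telescope, because \eqref{eq:basic} with $\mu=0$ and \eqref{eq:update}
give, respectively,
\begin{align*}
f(y(t))&\le\fopt+\frac CV
+\frac V2\bigl[\norm{\lambda(t)}^2-\norm{\lambda(t+1)}^2\bigr],\\
g_j(y(t))&\le V[w_j(t+1)-w_j(t)].
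\end{align*}
\end{IEEEproof}

\section{CONVERGENCE OF TRANSIENT AND STEADY STATE PHASES}
\label{sec:main}

The next condition is the only one used in the analysis. The subsections below
verify it in each case, with $B$ and $a$ depending on $V$.

\begin{assumption}
\label{ass:sphere}
The point $\ls$ maximizes $d$ over $\Pi$, and $B,a>0$ satisfy
\begin{equation}
\label{eq:sphere}
d(\ls)-d(\lambda)\ge\frac CV+aB
\qquad\text{for all $\lambda\in\Pi$ with }\norm{\lambda-\ls}=B.
\end{equation}
\end{assumption}

Define $r(t)=\norm{\lambda(t)-\ls}$ and $\rho=B+\sqrt{2C}/V$.

\begin{lemma}
\label{lem:recursion}
Under Assumption~\ref{ass:sphere}, for every $t\ge0$,
\begin{equation}
\label{eq:recursion}
r(t+1)\le\max\{\rho,\ r(t)-a/V\}.
\end{equation}
\end{lemma}

\begin{IEEEproof}
Put $r=r(t)$, $r'=r(t+1)$, and $\delta=d(\ls)-d(\lambda(t))\ge0$. Since
$\Lambda(x(t),y(t),\ls)\ge d(\ls)$, inequality \eqref{eq:basic} with $\mu=\ls$
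gives
\[
r'^2-r^2\le\frac2V\Bigl[\frac CV-\delta\Bigr].
\]
If $r\le B$, then $r'^2\le B^2+2C/V^2\le\rho^2$. If $r>B$, then
$\nu=\ls+\frac Br(\lambda(t)-\ls)$ lies in $\Pi$ at distance $B$ from $\ls$.
Concavity along the segment from $\ls$ to $\lambda(t)$, followed by
\eqref{eq:sphere}, gives
\[
\delta\ge\frac rB\,[d(\ls)-d(\nu)]\ge\frac CV+ar.
\]
Hence $2r(r'-r)\le r'^2-r^2\le-2ar/V$, so $r'\le r-a/V$.
\end{IEEEproof}

The steady state begins at $\tau=\inf\{t\ge0: r(t)\le\rho\}$.

\begin{theorem}
\label{thm:main}
Under Assumption~\ref{ass:sphere}, $\tau\le\lceil Vr(0)/a\rceil$, and
$r(t)\le\rho$ for all $t\ge\tau$. For every $s\ge\tau$ and $T\ge1$,
\begin{align}
f(\bar x_s(T))-\fopt&\le\frac CV+\frac{2VM\rho}{T}
+\frac{V}{2T}\bigl[\rho^2+4\norm{\ls}\rho\bigr],\label{eq:obj}\\
g_j(\bar x_s(T))&\le\frac{2V(1+M)\rho}{T},
\qquad j\in\{1,\dots,J\}.\label{eq:vio}
\end{align}
\end{theorem}

\begin{IEEEproof}
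Iterating \eqref{eq:recursion} gives $r(t+k)\le\max\{\rho,\,r(t)-ka/V\}$. The
choices $t=0$ and $t=\tau$ prove the first two claims. For any $\lambda$ within
distance $\rho$ of $\ls$,
\[
\norm{\ls}^2-2\norm{\ls}\rho\le\norm{\lambda}^2\le(\norm{\ls}+\rho)^2.
\]
Both $\lambda(s)$ and $\lambda(s+T)$ are such points. So the bracket in
Theorem~\ref{thm:general} is at most $\rho^2+4\norm{\ls}\rho$, while
$\Delta w_j$ and $\norm{\Delta z}$ are at most $2\rho$.
\end{IEEEproof}

For bounded $\rho$, both errors are $O(1/V+V\rho/T)$. With $V=1/\epsilon$, any
$T\ge V^2\rho$ consecutive steady-state decisions therefore have an
$O(\epsilon)$-optimal average. It remains to choose $B$ and $a$. In the next
two subsections we take the radii of \cite{SHN}, so that $\tau$ is exactly the
time called $T_\pp$ or $T_\sm$ there. The first entry of each maximum below is
kept only for that purpose.

\subsection{Locally-Polyhedral Dual Function}

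\begin{assumption}
\label{ass:poly}
There are a maximizer $\ls$ and a constant $L_\pp>0$ with
$d(\ls)-d(\lambda)\ge L_\pp\norm{\lambda-\ls}$ for all $\lambda\in\Pi$.
\end{assumption}

\begin{corollary}[Theorem 2 and Lemma 4 of \cite{SHN}]
\label{cor:poly}
Under Assumption~\ref{ass:poly}, let
\[
B=\max\Bigl\{\frac{L_\pp}{2V},\ \frac{2C}{VL_\pp}\Bigr\}.
\]
Then $\tau\le\lceil2Vr(0)/L_\pp\rceil$, and \eqref{eq:obj}--\eqref{eq:vio} hold
for all $s\ge\tau$ and $T\ge1$.
\end{corollary}

\begin{IEEEproof}
Since $L_\pp B\ge C/V+L_\pp B/2$, condition \eqref{eq:sphere} holds with
$a=L_\pp/2$.
\end{IEEEproof}

Here $\rho=O(1/V)$, so $\tau$ and $V^2\rho$ are both $O(V)$. The convergence
time is $O(1/\epsilon)$.

\subsection{Locally-Smooth Dual Function}

\begin{assumption}
\label{ass:smooth}
There are a maximizer $\ls$ and constants $S,L_\sm>0$ with
$d(\ls)-d(\lambda)\ge L_\sm\norm{\lambda-\ls}^2$ for all $\lambda\in\Pi$ within
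distance $S$ of $\ls$.
\end{assumption}

This is the first half of \cite[Assumption 3]{SHN}. We do not need the second
half, which requires all points with a small enough dual gap to lie within
distance $S$ of $\ls$.

\begin{corollary}[Theorem 3 and Lemma 7 of \cite{SHN}]
\label{cor:smooth}
Under Assumption~\ref{ass:smooth}, let
\[
B=\max\Bigl\{\frac1{V^{1.5}},\
\frac{1+\sqrt{1+4L_\sm C}}{2L_\sm\sqrt V}\Bigr\},
\]
and let $V$ be large enough that $B\le S$. Then
$\tau\le\lceil V^{1.5}r(0)\rceil$, and \eqref{eq:obj}--\eqref{eq:vio} hold for
all $s\ge\tau$ and $T\ge1$.
\end{corollary}

\begin{IEEEproof}
The second entry of the maximum is the positive root of
$L_\sm u^2=C/V+u/\sqrt V$. Hence $L_\sm B^2\ge C/V+B/\sqrt V$, and
\eqref{eq:sphere} holds with $a=1/\sqrt V$.
\end{IEEEproof}

Here $\rho=O(1/\sqrt V)$, so $\tau$ and $V^2\rho$ are both $O(V^{1.5})$. The
convergence time is $O(1/\epsilon^{1.5})$. This completes the proof of the main
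result of \cite{SHN}.

\subsection{Staggered Time Averages}

Theorem~\ref{thm:main} allows every start time $s\ge\tau$, so it also covers
the proposal of \cite{SHN} to restart the average at powers of two. Let
$N=\max\{1,\tau,V^2\rho\}$. In both cases above, every frame $[2^k,2^{k+1})$
with $2^k\ge N$ has an $O(1/V)$-optimal average. The first such frame ends
before time $4N$.

\subsection{Summary of Convergence Results}

The rates are instances of one formula. Suppose that $V\ge1$ and that $d$ drops
by at least $2C/V$ on a sphere of radius $B=O(1)$ about $\ls$. Then
\eqref{eq:sphere} holds with $a=C/(VB)$, and Theorem~\ref{thm:main} gives the
convergence time
\[
O(V+V^2B),\qquad V=1/\epsilon.
\]
For example, a local bound $d(\ls)-d(\lambda)\ge L\norm{\lambda-\ls}^p$ with
$L>0$ and $p\ge1$ allows $B=(2C/(LV))^{1/p}$ for large $V$.

The Slater condition of \cite{SHN} allows a constant radius. It provides
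$\hat x\in\overline\X$ and $\eta>0$ such that every $y$ within distance $\eta$
of $\hat x$ lies in $\Y$ and has $g_j(y)\le-\eta$ for all $j$. Evaluating
$\Lambda$ at $x=\hat x$ and $y=\hat x+\eta z/\norm z$ (or $y=\hat x$ if $z=0$)
gives $d(\lambda)\le\max_\Y f-\eta\norm\lambda$. So the continuous function $d$
has a maximizer, and it drops by at least $2C$ on a sphere of some fixed radius
$B\ge r(0)$. In this case $\tau=0$. Table~\ref{tab:times} collects the results.

\begin{table}[ht]
\centering
\caption{Radii and Convergence Times for $V=1/\epsilon$}
\label{tab:times}
\begin{tabular}{|l||c|c|c|c|}
\hline
& Slater & Polyhedral & Smooth & Exponent $p$\\
\hline\hline
Radius $B$ & $O(1)$ & $O(\epsilon)$ & $O(\epsilon^{0.5})$
& $O(\epsilon^{1/p})$\\
\hline
Transient & $0$ & $O(1/\epsilon)$ & $O(1/\epsilon^{1.5})$
& $O(1/\epsilon^{2-1/p})$\\
\hline
Averaging & $O(1/\epsilon^2)$ & $O(1/\epsilon)$ & $O(1/\epsilon^{1.5})$
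& $O(1/\epsilon^{2-1/p})$\\
\hline
\end{tabular}
\end{table}

\section{A SAMPLE PROBLEM}
\label{sec:example}

This section shows that $4\norm{\ls}$ in Corollary~\ref{cor:smooth} cannot be
replaced by the $2\norm{\ls}$ printed in \cite[Eq.~(42)]{SHN}. The problem
below is fixed, and its initial dual variable depends on $V$. The lower bounds
on $V$ used here and in the proof in \cite{SHN} do not involve the initial
point.

Let $v_1=(-7,0)$, $v_2=(-1,-1)$, $v_3=(2,1)$, and $c=(10,3)$. Take
\[
\X=\{100v_1,100v_2,100v_3\},\quad \Y=\overline\X,\quad
f(x)=-\frac{c^\top x}{100},\quad g(x)=\frac{x}{100}.
\]
Then $\fopt=0$ and $M=\norm c/100$. The origin is interior to $\overline\X$
because $v_1/7+v_2+v_3=0$. Hence, for some $\kappa>0$,
\[
d(w,z)\le-\kappa\bigl(\norm z+\norm{(w-c)/100-z}\bigr),\qquad d(c,0)=0.
\]
The expression in parentheses is a norm of $(w-c,z)$. So $\ls=(c,0)$ is the
unique maximizer and Assumption~\ref{ass:poly} holds. Both halves of
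\cite[Assumption 3]{SHN} follow, with $S=1$ and $L_\sm=L_\pp$.

Let $V$ be large, take $B$ from Corollary~\ref{cor:smooth}, and put
$n=\lfloor V\rho/10\rfloor$. Start at $w(0)=c+\frac nV(8,6)$ and $z(0)=0$, so
that $\tau=0$. While $z(t)=0$, the algorithm may choose $x(t)=y(t)=100v_k$ for
any $k$ minimizing $e^\top v_k$, where $e=\frac Vn(w(t)-c)$. This keeps $z$ at
zero and adds $v_k/n$ to $e$, since the projection is inactive near $c$. The
following run is therefore valid.
\begin{enumerate}
\item For $n$ slots it uses $k=1$. Here $e=(u,6)$ with $u$ falling from $8$ to
$1$, and the three inner products are $-7u$, $-u-6$, and $2u+6$.
\item For $3n$ slots it uses $k=2$. Here $e=(1-u,6-u)$ with $u$ rising from $0$
to $3$, and the inner products are $7u-7$, $2u-7$, and $8-3u$.
\end{enumerate}
With $T=4n$ we obtain $\bar x_0(T)=-25c$, so $f(\bar x_0(T))-\fopt=27.25$. As
$V\to\infty$, we have $\rho\to0$ and $V\rho/T\to5/2$. The right side of
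\eqref{eq:obj}, with $2\norm{\ls}$ in place of $4\norm{\ls}$, then tends to
\[
\tfrac52(2M+\norm c)=2.55\sqrt{109}<26.7.
\]
That version of the bound thus fails for all large $V$. The correction has no
effect on the convergence times.

\section{CONCLUSION}

The $O(1/\epsilon)$ and $O(1/\epsilon^{1.5})$ convergence times of \cite{SHN}
follow from the subgradient inequality at two points. At the origin it bounds
the cost of a time average. At a dual maximizer, together with concavity along
one segment, it gives the recursion \eqref{eq:recursion} that governs both
phases. The polyhedral and smooth assumptions serve only to supply the two
numbers $B$ and $a$.

\end{document}
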